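# GeoD Without Pairwise Consistency: Convergence of Geodesic Pose Graph Consensus on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove new convergence guarantees for GeoD, the continuous-time protocol of Cristofalo, Montijano and Schwager for distributed pose graph optimization. The original theorem assumes an undirected graph, mutually inverse rotation measurements on each edge, and initial residuals below $\pi/2$. We replace the first two assumptions by *mean consistency*: each rotation measurement has error at most $\epsilon\le\pi/4$, and composing measurements along a random walk for one mixing time gives an expected maximal error $\sigma\le1/20$. The graph may be any weighted directed graph with a globally reachable node. From every initial estimate closer than $\pi/2-\epsilon-4\sigma$ to the ground truth, the relative rotations then converge exponentially to a unique limit. Up to a common rotation, this limit is within $7\sigma$ of the truth. The radius $\pi/2$ is sharp, and the worst-case noise tolerance has the optimal order. For anchored graphs we give a condition with a sharp constant. For pairwise consistent measurements on connected undirected graphs, we prove that generalized solutions converge from every initial estimate. In each case the relative translations converge for arbitrary translation measurements.

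## I. Introduction

This paper studies when the pose graph protocol GeoD [1] converges. In GeoD, each pose moves toward the poses predicted by its neighbors and its relative measurements, and rotation errors are measured along geodesics of $SO(3)$. The main result of [1], its Theorem 2, states that the rotation estimates approach a set of equilibria under two hypotheses. The measurements must be *pairwise consistent*, and all initial residuals must be below $\pi/2$. No rate or accuracy bound is given.

Pairwise consistency is enforced by averaging the two measurements on each edge, which requires two-way communication. It also makes the rotation dynamics a gradient flow. Without it the cost need not decrease, and an equilibrium need not exist.

We show that either hypothesis can be removed.

1. **Inconsistent measurements and one-way links (Theorem 2, our main result).** Let the graph be directed with a globally reachable node, and let the measurements be mean consistent. From an explicit ball around the ground truth, the estimates converge to a rigid configuration that may spin as a whole. The convergence time is proportional to the mixing time of the graph, and all constants are absolute.
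2. **A sharp constant for anchored graphs (Theorem 3).** Suppose one pose is fixed and reachable from all others. GeoD converges exponentially if the noise accumulated on the way to that pose, plus the excess initial error, is below $\pi/2$.
3. **Arbitrary initial estimates (Theorem 4).** On a connected undirected graph with pairwise consistent measurements, every generalized solution converges to a single equilibrium.

Simply dropping pairwise consistency from [1, Thm. 2] is impossible. With arbitrarily small inconsistency, the relative rotations can oscillate forever while all residuals stay below $\pi/2$. We also show that an invariance claim used in the proof in [1] is false. Theorem 4 does not need that claim.

Section II discusses earlier work, and Section III states the problem. Section IV collects the geometry we use. Section V contains the convergence analysis, Section VI tests its hypotheses on exact examples, and Section VII concludes.

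## II. Related Work

Distributed pose graph solvers usually descend a cost shared by both ends of each edge. This is true of consensus-based localization [2], of certifiably correct solvers [3], and of the second-order dynamics of Shin, Ghaffari and Tian [4]. These analyses do not apply once the gradient structure is lost.

For exact measurements, GeoD reduces to intrinsic consensus. Convergence from sufficiently small balls is known on undirected graphs [5] and on directed switching graphs [6]. Thunberg, Bernard and Goncalves [7] treat noisy measurements on directed graphs, using linear iterations followed by projection. Their guarantees are weaker for asymmetric graphs than for symmetric ones.

The closest result that we know for an intrinsic protocol is due to Lew et al. [8, Thm. 2]. They allow a separate error in each direction of an edge of an anchored undirected graph. They prove a local ultimate bound on the estimation error, with unspecified graph-dependent constants. Their model includes discrete time and time-varying errors, which ours does not. For fixed measurements, we prove convergence to a unique limit with explicit constants, and Theorem 2 needs neither an anchor nor two-way links.

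Rigidly rotating limits also occur in oscillator models on Lie groups. They are known to be orbitally stable for strong all-to-all coupling [9], [10].

Several of our tools are borrowed. Transport along random walks underlies vector diffusion maps [11]. Lemmas 1 and 2 adapt the Carleson-norm method for the harmonic map heat flow [12], [13], and related estimates for quadratic backward stochastic equations [14]. The cosine weight in Theorem 3 follows Jäger and Kaul [15]. Theorem 4 applies the established Łojasiewicz method for nonsmooth gradient flows [16]. Proposition 1(b) uses the martingale decomposition of [17].

## III. Problem Formulation and Solution Overview

There are $n\ge2$ poses $(\mathbf t_i,R_i)\in\mathbb R^3\times SO(3)$. For each directed edge $(i,j)\in\mathcal E$, with $i\neq j$, node $i$ has a weight $w_{ij}>0$ and a fixed measurement $(\tilde{\mathbf t}_{ij},\tilde R_{ij})$, and it receives the estimate of node $j$. All other weights are zero. GeoD is the system

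$$\dot{\mathbf t}_i=\sum_jw_{ij}(\mathbf t_j-\mathbf t_i-R_i\tilde{\mathbf t}_{ij}),\qquad \dot R_i=R_i\sum_jw_{ij}\log(R_i^\top R_j\tilde R_{ij}^\top).\tag{1}$$

The setting of [1] is that of symmetric unit weights.

Write $x^\wedge y=x\times y$, and let $\operatorname{Log}R$ be the rotation vector of $R$. Let $\angle(R)\in[0,\pi]$ be the rotation angle, and put $d(R,R')=\angle(R^\top R')$. In the world frame, the rotation dynamics are

$$\dot R_i=\Omega_i^\wedge R_i,\qquad \Omega_i=\sum_jw_{ij}r_{ij},\qquad r_{ij}=\operatorname{Log}(R_j\tilde R_{ij}^\top R_i^\top).\tag{2}$$

This system is smooth while all *residuals* satisfy $|r_{ij}|<\pi$. It is invariant under a common rotation $R_i\mapsto GR_i$. A configuration $R^*$ is a *relative equilibrium* if all $\Omega_i$ equal one vector $\Omega^*$. In that case $\exp(t\Omega^{*\wedge})R_i^*$ solves (2).

We assume throughout that some node is reachable from every node. Let $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$, $P_t=e^{-tL}$ and $\Delta=\max_i\sum_jw_{ij}$. The matrix $P_t$ is the transition matrix of the random walk $X_t$ that jumps from $i$ to $j$ at rate $w_{ij}$. Its rows converge exponentially to a distribution $\mu$. The *mixing time* $T$ is the first time at which

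$$\max_i\sum_j|P_T(i,j)-\mu_j|\le\tfrac18.\tag{3}$$

Fix a reference configuration $\bar R$. It is usually the ground truth, but it may be any configuration, including the initial estimate. Define

$$N_{ij}=\bar R_i\tilde R_{ij}\bar R_j^\top,\qquad \epsilon_{ij}=\angle(N_{ij}),\qquad D(R)=\min_{G\in SO(3)}\max_id(R_i,G\bar R_i).$$

Thus $N_{ij}$ is the measurement noise, and $D$ is the estimation error up to a common rotation. We write $\epsilon$ for an upper bound on all $\epsilon_{ij}$.

Our approach is to compare (2) with the random walk over time windows of length $T$. The nonlinear terms need not be small on each edge. We show that their integral along the walk is small, and that this suffices for contraction.

## IV. The Group $SO(3)$ and Its Double Cover

For $0\le\phi<\pi/2$, define the nonnegative functions

$$\alpha(\phi)=\frac{\phi}{\sin\phi}-1,\qquad \beta(\phi)=1-\phi\cot\phi,$$

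with value $0$ at $\phi=0$. Let $\alpha_{ij},\beta_{ij}$ be their values at $\phi_{ij}=|r_{ij}|/2$. The *energy density* at node $i$ is

$$E_i=\sum_jw_{ij}(\alpha_{ij}+\beta_{ij}).$$

We use the unit quaternions $S^3\subset\mathbb R^4$, with spherical distance $d_S$. Let $q_i$ be a lift of $R_i\bar R_i^\top$. Let $a_{ij}$ be the lift of $N_{ij}^\top$ with positive real part, and put $p_{ij}=q_ja_{ij}$. Then $d_S(p_{ij},q_j)=\epsilon_{ij}/2$.

The quaternion $p_{ij}q_i^{-1}$ lifts $R_j\tilde R_{ij}^\top R_i^\top$. Hence, while $d_S(q_i,p_{ij})<\pi/2$, this distance equals $\phi_{ij}$, and $\dot q_i=\frac12\Omega_iq_i$ becomes

$$\dot q_i=\sum_jw_{ij}\frac{\phi_{ij}}{\sin\phi_{ij}}(p_{ij}-\cos\phi_{ij}\,q_i)=\sum_jw_{ij}(q_ja_{ij}-q_i)+f_i,\tag{4}$$

where

$$f_i=\sum_jw_{ij}(\alpha_{ij}p_{ij}+\beta_{ij}q_i).$$

For $r=2\phi v$ with $|v|=1$, the inverse left Jacobian of $SO(3)$ is [18]

$$A(r)=vv^\top+\phi\cot\phi\,(I-vv^\top)-\tfrac12r^\wedge .$$

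The next result shows that perturbations of GeoD obey a matrix-weighted consensus law, whatever the measurements are.

**Theorem 1.** *Let $R$ depend smoothly on a parameter $\lambda$, with $\partial_\lambda R_i=\xi_i^\wedge R_i$ and all residuals below $\pi$. Then*

$$\partial_\lambda r_{ij}=A(r_{ij})(\xi_j-\xi_i)-r_{ij}\times\xi_i.\tag{5}$$

*If $R(t,\lambda)$ is a family of solutions of (2), then*

$$\dot\xi_i=\sum_jw_{ij}A(r_{ij})(\xi_j-\xi_i).\tag{6}$$

*In particular, $\xi=\Omega$ solves (6). Moreover,*

$$\|A\|=1+\alpha,\qquad x^\top Ax\ge(1-\beta)|x|^2,\qquad \|A-I\|^2\le\tfrac73(\alpha+\beta).\tag{7}$$

*Proof.* See Appendix A. ∎

## V. Analysis

We begin with the consistency condition of [1] and the one that replaces it.

**Definition 1 (Pairwise consistency).** The rotation measurements are *pairwise consistent* if the weights are symmetric and $\tilde R_{ji}=\tilde R_{ij}^\top$ on every edge.

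If the walk has visited $i_0,\dots,i_k$ by time $t$, put $H_t=N_{i_0i_1}\cdots N_{i_{k-1}i_k}$. Then $\angle(H_t)$ is the error made by composing the measurements along the walk. With $\mathbb E_i$ denoting expectation for the walk started at $i$, define

$$\sigma=\max_i\ \mathbb E_i\max_{0\le t\le T}\angle(H_t).$$

**Definition 2 (Mean consistency).** The rotation measurements are *mean consistent* if $\epsilon\le\pi/4$ and $\sigma\le1/20$.

This condition imposes no identity on the measurements. It also benefits from cancellation between errors, as parts (b) and (c) below show.

**Proposition 1.** *Let $\epsilon\le\pi/4$. There is an absolute constant $C$ for which the following hold.*

*(a) For all measurements, $\sigma\le\epsilon\Delta T$.*

*(b) If the weights are symmetric and $\angle(\tilde R_{ij}\tilde R_{ji})\le\delta$ on all edges, then*

$$\sigma\le\delta\Delta T+C\epsilon\sqrt{\Delta T\log n}.$$

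*(c) Suppose the $N_{ij}$ are independent, and each has a law invariant under conjugation. Let $\nu$ be the largest expected number of traversals of one edge by time $T$, over all edges and starting nodes. With probability at least $1-1/n$,*

$$\sigma\le C\epsilon\sqrt{(1+\nu)\Delta T\log(n+\Delta T)}.$$

*Proof.* See Appendix C. ∎

For example, the three-dimensional torus of side $m$ has $\Delta T=\Theta(m^2)$ and $\nu=O(1)$. Mean consistency then allows arbitrary noise of order $m^{-2}$. It allows pairwise consistent noise, or independent isotropic noise, of order $1/(m\sqrt{\log m})$.

### A. Rotation Estimates Under Mean Consistency

Two lemmas describe one window of length $T$. Their proofs are in Appendix B. Along a solution, put

$$K_i(t)=\int_0^t\big(P_sE(t-s)\big)_i\,ds,\qquad K=\max_i\max_{t\le T}K_i(t).$$

Also put $\hat\sigma=3\sigma/4$, and let $\operatorname{rad}\xi=\min_{z\in\mathbb R^3}\max_i|\xi_i-z|$.

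**Lemma 1 (Confinement).** *Assume mean consistency, and let $\rho=D(R(0))/2<\pi/4-\epsilon/2-2\sigma$. Then the solution of (2) exists on $[0,T]$ with all residuals below $\pi$, and*

$$K\le\frac{1-\cos\rho+\hat\sigma}{2^{-1/2}-\hat\sigma},\tag{8}$$

$$\tfrac12D(R(T))\le F(\rho):=\sqrt2\Big(\frac\rho8+\frac{\rho^2}2\Big)+\frac94\sigma.\tag{9}$$

**Lemma 2 (Contraction).** *Assume mean consistency and $D(R(0))\le2/5$. Every solution of (6) along $R(t)$ satisfies*

$$\operatorname{rad}\xi(t)\le1.12\operatorname{rad}\xi(0)\quad(0\le t\le T),\qquad \operatorname{rad}\xi(T)\le\tfrac78\operatorname{rad}\xi(0).$$

**Theorem 2 (Convergence without pairwise consistency).** *Let the rotation measurements be mean consistent. Then there is a relative equilibrium $R^*$, with $D(R^*)\le7\sigma$, that has the following property. Whenever*

$$D(R(0))<\pi/2-\epsilon-4\sigma,$$

*the solution of (2) exists for all $t\ge0$, no residual reaches $\pi$, and*

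$$d\big(R_i(t)^\top R_j(t),\,R_i^{*\top}R_j^*\big)\le10\,(7/8)^{t/T}\qquad\text{for all }i,j.\tag{10}$$

*Moreover, there is a rotation $G$, depending on $R(0)$, such that $d\big(R_i(t),G\exp(t\Omega^{*\wedge})R_i^*\big)\to0$ exponentially for all $i$.*

*Proof.* Let $\Phi_t$ be the flow of (2), and put $\rho_k=D(R(kT))/2$.

*Step 1: an absorbing set.* Since $\sigma\le1/20$, we have $F(3.5\sigma)\le3.5\sigma$. For $3.5\sigma<\rho\le\pi/4$, the chord of $F$ from $3.5\sigma$ to $\rho$ has slope

$$\sqrt2/8+(\rho+3.5\sigma)/\sqrt2\le7/8.$$

As $F$ is increasing,

$$F(\rho)\le3.5\sigma+\tfrac78\max\{\rho-3.5\sigma,0\}\qquad(0\le\rho\le\pi/4).\tag{11}$$

Also $3.5\sigma<1/5<\pi/4-\epsilon/2-2\sigma$. By induction, Lemma 1 applies in every window, and $\rho_k\le\max\{\rho_0,3.5\sigma\}$. The solution is therefore global, and no residual reaches $\pi$.

Starting from $\rho_0\le\pi/4$, iteration of (9) bounds $\rho_1,\dots,\rho_7$ by

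$$0.69,\quad0.58,\quad0.46,\quad0.35,\quad0.27,\quad0.22,\quad0.20.$$

Thus $R(7T)$ lies in the compact set $\mathcal U=\{D\le2/5\}$. By (11), $\Phi_T(\mathcal U)\subset\mathcal U$.

*Step 2: solutions merge.* Give a path $R(\lambda)$ the length $\int\operatorname{rad}\xi\,d\lambda$, where $\partial_\lambda R_i=\xi_i^\wedge R_i$. Moving each node along a geodesic joins any point of $\mathcal U$ to some $G\bar R$, by a path in $\mathcal U$ of length at most $2/5$. Paths of the form $G(\lambda)\bar R$ have length zero. Any two points of $\mathcal U$ are therefore joined in $\mathcal U$ by a piecewise smooth path of length at most $4/5$.

By Theorem 1 and Lemma 2, $\Phi_t$ multiplies the length of such a path by at most $1.12\,(7/8)^{\lfloor t/T\rfloor}$. Along any path, $R_i^\top R_j$ has speed $|\xi_j-\xi_i|\le2\operatorname{rad}\xi$. Hence any two solutions starting in $\mathcal U$ satisfy

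$$d(R_i^\top R_j,\,R_i'^\top R_j')\le1.8\,(7/8)^{\lfloor t/T\rfloor}.\tag{12}$$

*Step 3: the limit.* The sets $\Phi_{kT}(\mathcal U)$ are compact and nested, so they have a common point $R^*$. By (11), $D(R^*)\le7\sigma$. The point $\Phi_T(R^*)$ also lies in all these sets. By (12) it has the same relative rotations as $R^*$, so $\Phi_T(R^*)=G_0R^*$ for some rotation $G_0$.

Along the solution from $R^*$ we therefore have $\Omega_i(T)=G_0\Omega_i(0)$, and so $\operatorname{rad}\Omega(T)=\operatorname{rad}\Omega(0)$. But $\Omega$ solves (6), so Lemma 2 forces this radius to be zero. Thus $R^*$ is a relative equilibrium.

For $t\ge7T$, apply (12) to the solutions from $R(7T)$ and $R^*$. This gives (10), since $1.8(8/7)^8<10$. For $t\le7T$, the right side of (10) exceeds $\pi$.

Finally, the body velocity $R_1^\top\Omega_1$ is a smooth function of the relative rotations near their limit. It therefore converges exponentially to $R_1^{*\top}\Omega^*$. The curve

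$$G(t)=R_1(t)R_1^{*\top}\exp(-t\Omega^{*\wedge})$$

has speed $|R_1^\top\Omega_1-R_1^{*\top}\Omega^*|$, so it converges exponentially. Together with (10), this proves the last claim. ∎

Under pairwise consistency $\sum_i\Omega_i=0$, so $\Omega^*=0$. The same holds if some node has no outgoing edge. In both cases the absolute rotations converge.

### B. Rotation Estimates With an Anchor

Suppose node 1 has no outgoing edge, so that it stays fixed and is reachable from every node. Rotate the reference so that $\bar R_1=R_1(0)$. For the walk from $i$, let $\tau_i$ be the expected time to reach node 1. Let $u_i$ be the expected sum of the angles $\epsilon_{jk}$ over its jumps. Then $u_1=\tau_1=0$, and

$$(Lu)_i=\sum_jw_{ij}\epsilon_{ij},\qquad (L\tau)_i=1\qquad(i\ne1).$$

Put $\bar\tau=\max_i\tau_i$ and $U=\max_{(i,j)\in\mathcal E}(\epsilon_{ij}+u_j)$. Note that $u_i\le U$. The next theorem does not assume mean consistency.

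**Theorem 3 (Anchored convergence).** *Let $b\ge0$ and $U+b<\pi/2$. There is an equilibrium $R^*$ of (2) with $d(R_i^*,\bar R_i)\le u_i$ and the following property. If $R_1(0)=\bar R_1$ and $d(R_i(0),\bar R_i)\le u_i+b$ for all $i$, then no residual reaches $\pi$, and*

$$d(R_i(t),R_i^*)\le10\pi\,e^{-t/(10\bar\tau)}.$$

*Proof.* Call a configuration *admissible* if it satisfies the stated initial conditions. Put $\theta_i=d(R_i,\bar R_i)=2d_S(q_i,1)$. In an admissible configuration, all $q_i$ and $p_{ij}$ lie within $(U+b)/2<\pi/4$ of $1$.

Each term in the first sum of (4) is $w_{ij}$ times the initial velocity of the geodesic from $q_i$ to $p_{ij}$. The function $d_S(\cdot,1)$ is geodesically convex on the open hemisphere. In the sense of upper right derivatives, we thus have

$$\dot\theta_i\le\sum_jw_{ij}(\theta_j+\epsilon_{ij}-\theta_i).$$

Comparison with the linear system gives

$$\theta_i(t)-u_i\le\big(P_t(\theta(0)-u)\big)_i\le b\,(1-P_t(i,1)).\tag{13}$$

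So the solution stays admissible, and its residuals stay below $\pi$.

Now define the weights

$$z_i=1-\sqrt2\,(1-\operatorname{Re}q_i)-\frac{U-u_i}2-\frac{\bar\tau-\tau_i}{10\bar\tau}.$$

Since $\sqrt2(1-\cos x)\le x$ on $[0,\pi/4]$, we have $1\ge z_i\ge0.9-(U+b)/2\ge0.1$. On the same ball,

$$\operatorname{Re}f_i\ge E_i/\sqrt2,\qquad \operatorname{Re}p_{ij}-\operatorname{Re}q_j\ge-\epsilon_{ij}/(2\sqrt2).$$

For $i\ne1$, equation (4) then gives $\dot z_i+(Lz)_i\ge E_i+1/(10\bar\tau)$. As $z\le1$,

$$\dot z_i\ge\sum_jw_{ij}\big[(1+\alpha_{ij})z_j-(1-\beta_{ij})z_i\big]+\frac{z_i}{10\bar\tau}.$$

By (7), a solution of (6) satisfies

$$\frac d{dt}|\xi_i|\le\sum_jw_{ij}\big[(1+\alpha_{ij})|\xi_j|-(1-\beta_{ij})|\xi_i|\big].$$

The off-diagonal coefficients are nonnegative, so the comparison principle applies. If $\xi_1=0$, it gives

$$|\xi_i(t)|\le10\,z_i(t)\,e^{-t/(10\bar\tau)}\max_j|\xi_j(0)|.\tag{14}$$

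Taking $\xi=\Omega$ shows that the solution converges to an admissible equilibrium $R^*$. Its error bound follows from (13). Any admissible configuration is joined to $R^*$, through $\bar R$, by an admissible path on $[0,1]$ with $|\xi_i|\le\pi$. Applying (14) to the solutions that start on this path gives the rate. It also shows that the limit is always the same. ∎

### C. Rotation Estimates From Arbitrary Initial Conditions

Now assume pairwise consistency, so that $r_{ji}=-r_{ij}$. At a residual rotation of angle $\pi$ and axis $v$, the logarithm has the two values $\pm\pi v$. There we allow $r_{ij}=-r_{ji}$ to be any point of the segment $[-\pi v,\pi v]$.

A *generalized solution* is an absolutely continuous curve that satisfies (2) almost everywhere with such choices. A *generalized equilibrium* is a configuration at which some such choice makes all $\Omega_i$ zero. If no residual has angle $\pi$, it is an equilibrium in the sense of [1].

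**Theorem 4 (Global convergence).** *Let the measurements be pairwise consistent. From every initial estimate there is a generalized solution on $[0,\infty)$. Every such solution has finite length and converges to a single generalized equilibrium.*

*Proof.* The set of allowed velocities is nonempty, compact and convex, and it has closed graph. Such differential inclusions have local solutions [19, §7]. They extend to all times because $SO(3)^n$ is compact.

Let $V=\frac12\sum_ew_e\theta_e^2$, where $e=\{i,j\}$ runs over unordered edges and $\theta_e$ is the residual angle. When $\theta_e<\pi$, equation (5) shows that $\theta_e^2/2$ has derivative $r_{ij}\cdot(\xi_j-\xi_i)$ in direction $\xi$.

Near a configuration with $\theta_e=\pi$, choose an analytic quaternion lift $x_e$ of the residual rotation. Put $\psi_e=2\arcsin\operatorname{Re}x_e$, so that $\theta_e=\pi-|\psi_e|$. Where $\psi_e=0$, the lift is a unit axis $v$, and $\partial x_e=\frac12(\xi_jx_e-x_e\xi_i)$ gives

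$$\partial\psi_e=-v\cdot(\xi_j-\xi_i).\tag{15}$$

At almost every time, the solution and all the Lipschitz functions $\theta_e(t)^2$ are differentiable. If $\theta_e=\pi$ at such a time, differentiability forces $\dot\psi_e=0$. By (15), the formula $\frac d{dt}\theta_e^2/2=r_{ij}\cdot(\Omega_j-\Omega_i)$ then still holds, with both sides zero. Summing over edges gives

$$\dot V=-\sum_i|\Omega_i|^2=:-|\Omega|^2\qquad\text{almost everywhere}.\tag{16}$$

Let $R^\circ$ be an accumulation point of the solution. Then $V(R(t))$ decreases to $V^\circ=V(R^\circ)$. Let $Z$ be the set of edges with $\theta_e=\pi$ at $R^\circ$. For each sign pattern $s\in\{-1,0,1\}^Z$, the function

$$W_s(R,\lambda)=\frac12\sum_{e\notin Z}w_e\theta_e^2+\frac12\sum_{e\in Z}w_e(\pi-s_e\psi_e)^2+\sum_{e\in Z:\,s_e=0}w_e\lambda_e\psi_e$$

is analytic for $R$ near $R^\circ$, and $W_s(R^\circ,\lambda)=V^\circ$.

Take $R$ near $R^\circ$, and let $s_e=\operatorname{sign}\psi_e(R)$. At this $R$ we have $W_s=V$ and $\nabla_\lambda W_s=0$. By (15), every allowed velocity equals $-\nabla_RW_s$ for some $\lambda\in[-\pi,\pi]^Z$.

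The Łojasiewicz inequality [20] states that an analytic function $W$ satisfies $|W-W(p)|^\vartheta\le C|\nabla W|$ near any point $p$, for some $\vartheta\in(0,1)$ and $C>0$. Apply it to the finitely many $W_s$, on a finite cover of $\{R^\circ\}\times[-\pi,\pi]^Z$. Taking the largest exponent, we obtain

$$|V-V^\circ|^\vartheta\le C|\Omega|$$

on a neighborhood of $R^\circ$, for every allowed velocity.

If $V$ reaches $V^\circ$, the solution is constant afterwards by (16). Otherwise, while the solution is in this neighborhood,

$$|\Omega|\le-\frac C{1-\vartheta}\,\frac d{dt}(V-V^\circ)^{1-\vartheta}.$$

Start at a time when $R(t)$ is close enough to $R^\circ$. This length bound then prevents the solution from leaving the neighborhood. So it has finite length and converges to $R^\circ$. By (16), $\Omega\to0$ along a sequence of times, and the closed graph property makes $R^\circ$ a generalized equilibrium. ∎

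### D. The Coupled $SE(3)$ Estimate

The translation result of [1] requires a minimal consistency condition. Relative translations need no such condition.

**Corollary 1.** *Under the hypotheses of Theorem 2, 3 or 4, each $R_i^\top(\mathbf t_j-\mathbf t_i)$ converges. This holds for arbitrary translation measurements and initial translations.*

*Proof.* In each case $R_k(t)-\exp(t\Omega_\infty^\wedge)R_k^\infty\to0$ for some $\Omega_\infty$ and $R^\infty$. Put

$$c_k=\sum_lw_{kl}\tilde{\mathbf t}_{kl},\qquad \Pi_k(s)=P_s(j,k)-P_s(i,k).$$

Each $\Pi_k$ decays exponentially. Variation of constants in (1) gives

$$R_i^\top(\mathbf t_j-\mathbf t_i)=R_i(t)^\top\sum_k\Pi_k(t)\mathbf t_k(0)-\int_0^t\sum_k\Pi_k(s)R_i(t)^\top R_k(t-s)c_k\,ds.$$

The first term tends to zero. For fixed $s$, the product $R_i(t)^\top R_k(t-s)$ tends to $R_i^{\infty\top}\exp(-s\Omega_\infty^\wedge)R_k^\infty$. Dominated convergence finishes the proof. ∎

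## VI. Exact Examples and Comparisons

In these examples $\bar R_i=I$, and the weights are one unless stated otherwise. Most are coaxial, meaning that $R_i=\exp(x_i\mathbf e^\wedge)$ and $\tilde R_{ij}=\exp(-y_{ij}\mathbf e^\wedge)$ for a fixed unit vector $\mathbf e$. Then

$$\dot x_i=\sum_jw_{ij}(x_j-x_i+y_{ij}),$$

with each bracket reduced modulo $2\pi$ to $[-\pi,\pi]$.

### A. Comparison With the Original Theorem

*Example 1: residual bounds are not invariant.* The proof of [1, Thm. 2] asserts that the set where all residuals are at most $\gamma<\pi/2$ is positively invariant. Take exact measurements on the tree formed by one central edge with two leaves at each end. Place the central nodes at $\pm\gamma/2$ and their leaves at $\pm3\gamma/2$. Every residual has size $\gamma$, but the central residual grows at rate $2\gamma$.

*Example 2: small residuals do not suffice without pairwise consistency.* Take the undirected 5-cycle, with all ten measurements equal to $\exp(-\epsilon\mathbf e^\wedge)$ for a small $\epsilon>0$. Let $Q$ be the rotation by $2\pi/5$ about a unit axis $v\perp\mathbf e$. The quaternions

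$$\big(\cos\tfrac\pi5\pm v\sin\tfrac\pi5\big)\big(\cos\tfrac\epsilon2+\mathbf e\sin\tfrac\epsilon2\big)$$

both have real part $\cos\phi:=\cos\frac\pi5\cos\frac\epsilon2$. Their imaginary parts sum to $2\cos\frac\pi5\sin\frac\epsilon2\,\mathbf e$.

So whenever all $R_k^\top R_{k+1}$ equal such a $Q$, every node has body velocity $\gamma\mathbf e$, where

$$\gamma=\frac{4\phi}{\sin\phi}\cos\tfrac\pi5\sin\tfrac\epsilon2>0.$$

It follows that $R_k(t)=Q^k\exp(\gamma t\mathbf e^\wedge)$ solves (2). The axis of $R_k^\top R_{k+1}$ turns forever in the plane $\mathbf e^\perp$. All residuals have size $2\phi$, which is below $\pi/2$ for small $\epsilon$. Theorem 2 therefore cannot keep the initial condition of [1].

### B. Sharpness of the Hypotheses

*Example 3: the radius $\pi/2$.* Take exact measurements on an undirected triangle, and start from $x=(-\gamma,0,\gamma)$ with $\pi/2<\gamma<\pi$. The cyclic gaps $\gamma,\gamma,2\pi-2\gamma$ lie in $(0,\pi)$. They obey linear consensus and converge to $2\pi/3$. Here $\epsilon=\sigma=0$, so the constant $\pi/2$ in Theorem 2 cannot be increased.

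*Example 4: the order of the noise tolerance.* Join two copies of the complete graph $K_m$ by one undirected edge with exact measurements. Put $y_{ij}=\epsilon$ on all directed edges of the first clique and $y_{ij}=-\epsilon$ in the second, where $\epsilon=4/(m(m-1))$. Start at the ground truth.

Let $r\in[-\pi,\pi]$ be the residual on the bridge. In the first clique, the gap $z$ between the bridge node and the other nodes obeys $\dot z=-mz+r$, so $|z|\le\pi/m$. The sum of the angles in this clique grows at rate $4+r\ge4-\pi$. The second clique turns the opposite way. Thus the bridge residual reaches $\pi$, and the relative rotations fail to converge under every coaxial continuation.

Here $\Delta=m$, and the third Laplacian eigenvalue is at least $m$. The second is the smaller root of $\lambda^2-(m+2)\lambda+2$, so $\lambda_2\ge2/(m+2)$. Its eigenvector is $\pm1$ on the two cliques, except for $\pm(1-\lambda_2)$ at the bridge. Hence, as $m\to\infty$,

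$$\max_i\sum_j|P_t(i,j)-\mu_j|\le(1+o(1))e^{-2t/(m+2)}+\sqrt{2m}\,e^{-mt}.$$

This gives $\epsilon\Delta T\le2\ln8+o(1)<5$. By Proposition 1(a), Theorem 2 applies whenever $\epsilon\le\pi/4$ and $\epsilon\Delta T\le1/20$. The constant $1/20$ in this condition cannot be replaced by $5$.

*Example 5: the anchored bounds.* On any anchored graph with $U<\pi/2$, the choice $y_{ij}=\epsilon_{ij}$ has the equilibrium $x_i=u_i$. The error bound of Theorem 3 is then attained at every node.

For the threshold, fix $U\in(\pi/2,\pi)$. Let nodes 2 and 3 listen to the anchor, with $y_{21}=U$ and $y_{31}=-U$. Let node 4 listen to nodes 2 and 3, with exact measurements and weights $1$ and $\eta$. Starting from the ground truth, the linear dynamics send $x_4-x_3$ to $2U/(1+\eta)$, which exceeds $\pi$ for small $\eta$. A residual therefore reaches $\pi$, so the constant in Theorem 3 is sharp even for $b=0$.

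## VII. Conclusion

GeoD does not need pairwise consistency or two-way links in order to converge. On a graph with a globally reachable node, mean consistency and an initial error below $\pi/2-\epsilon-4\sigma$ give exponential convergence to unique relative rotations. When pairwise consistency does hold, generalized solutions converge from every initial estimate.

These results concern continuous time and fixed graphs. The constant $1/20$ is conservative and does not cover the $30^\circ$ simulations of [1]. We do not claim that the limits minimize the pose graph cost. Discrete time, switching graphs and the best constant in Definition 2 are left open.

## Appendix

### A. Proof of Theorem 1

Put $S=R_j\tilde R_{ij}^\top R_i^\top=\exp(r^\wedge)$ with $r=2\phi v$. Then $(\partial_\lambda S)S^\top=(\xi_j-S\xi_i)^\wedge$, so $\partial_\lambda r=A(r)(\xi_j-S\xi_i)$.

Both $A$ and $S$ fix $v$. On $v^\perp\cong\mathbb C$, they act as multiplication by $(\phi/\sin\phi)e^{-\mathrm i\phi}$ and $e^{2\mathrm i\phi}$, respectively. Hence $AS=A+r^\wedge$, which proves (5).

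Summing (5) gives

$$\partial_\lambda\Omega_i=\sum_jw_{ij}A(r_{ij})(\xi_j-\xi_i)-\Omega_i\times\xi_i.$$

Equality of the mixed derivatives of $R_i$ gives $\dot\xi_i=\partial_\lambda\Omega_i+\Omega_i\times\xi_i$. The cross products cancel, which proves (6). The family $R(t+\lambda)$ has $\xi=\Omega$.

The action of $A$ on $v^\perp$ gives the first two claims in (7), and also

$$\|A-I\|^2=\beta^2+\phi^2=\alpha^2+2(\alpha+\beta).$$

Now $\beta-\alpha=2-\phi\cot(\phi/2)\ge0$, and $\alpha\le\pi/2-1<2/3$. Thus $\alpha^2\le(\alpha+\beta)/3$, which proves the last claim. ∎

### B. Proofs of the Lemmas in Section V-A

*Proof of Lemma 1.* For a walk that has visited $i_0,\dots,i_k$ by time $t$, let $h_t=a_{i_{k-1}i_k}\cdots a_{i_0i_1}$. This is a lift of $H_t^\top$. We first show that

$$\mathbb E_i\max_{t\le T}|h_t-1|\le\hat\sigma.\tag{17}$$

If $\operatorname{Re}h_t\ge0$ throughout, then $|h_t-1|\le\angle(H_t)/2$. Otherwise a jump of spherical length at most $\pi/8$ crosses the equator. One of its endpoints then has $\angle(H_t)\ge7\pi/8$, whereas always $|h_t-1|\le2<\frac34\cdot\frac{7\pi}8$. In both cases $\max|h_t-1|\le\frac34\max\angle(H_t)$, which gives (17).

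Choose $c\in S^3$ and lifts with $d_S(q_i(0),c)\le\rho$. Write $x^\perp$ for the component of $x$ orthogonal to $c$. Work on any interval $[0,t_1]\subset[0,T]$ on which all $d_S(q_i,c)<\pi/4-\epsilon/2$, and for now define $K$ using this interval.

On this interval, all $q_i$ and $p_{ij}$ lie in the interior of the convex cone

$$\mathcal C=\{x:\langle x,c\rangle\ge|x^\perp|\}.$$

Therefore (4) holds, the residuals are below $\pi$, and

$$f_i\in\mathcal C,\qquad|f_i|\le E_i,\qquad\langle f_i,c\rangle\ge E_i/\sqrt2.$$

The linear part of (4) generates the semigroup $x\mapsto(\mathbb E_i[x_{X_t}h_t])_i$. Variation of constants gives

$$q_i(t)=\mathbb E_i[q_{X_t}(0)h_t]+\mathbb E_i\int_0^tf_{X_s}(t-s)h_s\,ds.$$

We estimate the effect of replacing $h$ by $1$. For $x>0$, let $s_x$ be the first time at which $|h_s-1|>x$. The strong Markov property and (17) give

$$\begin{aligned}\mathbb E_i\int_0^tE_{X_s}(t-s)|h_s-1|\,ds&\le\int_0^\infty\mathbb E_i\big[\mathbf 1_{\{s_x\le t\}}K_{X_{s_x}}(t-s_x)\big]dx\\&\le K\int_0^\infty\Pr\nolimits_i(s_x\le t)\,dx\le K\hat\sigma.\end{aligned}$$

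Consequently

$$q_i(t)=(P_tq(0))_i+k_i(t)+\zeta_i(t),\qquad|\zeta_i|\le\hat\sigma(1+K),\tag{18}$$

where $k_i(t)=\int_0^t(P_sf(t-s))_i\,ds$ lies in $\mathcal C$.

Taking the inner product of (18) with $c$ gives

$$1\ge\cos\rho+K_i(t)/\sqrt2-\hat\sigma(1+K).$$

Maximizing over $i$ and $t$ proves (8) on $[0,t_1]$. Since $\rho\le\pi/4$ and $\hat\sigma\le3/80$, we get $K\le1/2$ and $|\zeta_i|\le\frac32\hat\sigma$.

The function $\chi(x)=(\langle x,c\rangle-|x^\perp|)/\sqrt2$ is concave, positively homogeneous and 1-Lipschitz. It is nonnegative on $\mathcal C$, and on unit vectors it equals $\sin(\pi/4-d_S(x,c))$. Applying it to (18) yields

$$\sin\big(\pi/4-d_S(q_i(t),c)\big)\ge\sin(\pi/4-\rho)-\tfrac32\hat\sigma.$$

The sine has slope at least $1/\sqrt2$ on $[0,\pi/4]$. Hence

$$d_S(q_i(t),c)\le\rho+3\hat\sigma/\sqrt2\le\rho+2\sigma.$$

This bound is strictly below $\pi/4-\epsilon/2$ and does not depend on $t_1$. By continuation, we may take $t_1=T$.

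For (9), put $y=\sum_j\mu_jq_j(0)^\perp$. At time $T$, equation (18) gives

$$|k_i^\perp|\le\langle k_i,c\rangle\le1-\cos\rho+|\langle\zeta_i,c\rangle|.$$

Combining this with (3) and (18), we obtain

$$|q_i(T)^\perp-y|\le\tfrac18\sin\rho+1-\cos\rho+\sqrt2\,|\zeta_i|\le\frac\rho8+\frac{\rho^2}2+\frac{3\hat\sigma}{\sqrt2}.$$

Both $q_i(T)^\perp$ and $y$ have norm at most $1/\sqrt2$. On that ball of $c^\perp$, the map $x\mapsto x+\sqrt{1-|x|^2}\,c$ is $\sqrt2$-Lipschitz into $(S^3,d_S)$. So every $q_i(T)$ is within $F(\rho)$ of the image of $y$. ∎

*Proof of Lemma 2.* Lemma 1 applies with $\rho\le1/5$. By (8),

$$\tfrac73K\le\frac73\cdot\frac{0.0575}{0.669}\le\kappa^2,\qquad\kappa:=0.45.$$

Constants solve (6), so we may assume that $\max_i|\xi_i(0)|=M_0:=\operatorname{rad}\xi(0)$. Write (6) as $\dot\xi=-L\xi+\eta$, and put

$$\Gamma_i=\sum_jw_{ij}|\xi_j-\xi_i|^2,\qquad S_i(t)^2=\int_0^t(P_s\Gamma(t-s))_i\,ds,\qquad M=\max_{i,\,t\le T}|\xi_i(t)|.$$

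By (7) and the Cauchy–Schwarz inequality, $|\eta_i|^2\le\frac73E_i\Gamma_i$. A second application of that inequality gives

$$\int_0^t(P_s|\eta|(t-s))_i\,ds\le\kappa S_i(t).\tag{19}$$

Direct computation shows that

$$\frac d{dt}|\xi_i|^2=-(L|\xi|^2)_i-\Gamma_i+2\,\xi_i\cdot\eta_i.$$

Variation of constants and (19) give $|\xi_i(t)|^2+S_i(t)^2\le M_0^2+2M\kappa S_i(t)$, that is,

$$|\xi_i(t)|^2+(S_i(t)-\kappa M)^2\le M_0^2+\kappa^2M^2.$$

It follows that $M\le M_1:=M_0/\sqrt{1-\kappa^2}\le1.12M_0$, which is the first claim. It also follows that $S_i(t)\le(1+\kappa)M_1$.

Using (19) again,

$$|\xi_i(T)-(P_T\xi(0))_i|\le\kappa(1+\kappa)M_1\le\tfrac34M_0.$$

By (3), $(P_T\xi(0))_i$ is within $M_0/8$ of $\sum_j\mu_j\xi_j(0)$. Hence $\operatorname{rad}\xi(T)\le\frac78M_0$. ∎

### C. Proof of Proposition 1

Below, $C$ denotes absolute constants.

(a) The expected number of jumps by time $T$ is at most $\Delta T$. Each jump changes $\angle(H_t)$ by at most $\epsilon$.

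(b) Replace $N_{ji}$ by $N_{ij}^\top$ for $i<j$. This changes each factor of $H_t$ by at most $\delta$, and so changes $\sigma$ by at most $\delta\Delta T$. We may therefore assume $\delta=0$.

Realize the walk as a chain $Y_k$ with transition matrix $I-L/\Delta$, run for an independent Poisson number $\ell$ of steps with mean $\Delta T$. Put $N_{ii}=I$, and fix $\ell\ge1$. Let $Y_0$ be uniform, let $O_0$ be an independent Haar-distributed rotation, and put $O_{k+1}=O_kN_{Y_kY_{k+1}}$. The chain $Z_k=(Y_k,O_k)$ is stationary and reversible.

Let $g(Z_k)$ be one entry of $O_k$, and let $\bar g(Z_k)=\mathbb E[g(Z_{k+1})\mid Z_k]$. Then

$$g(Z_{k+1})-g(Z_{k-1})=\big[g(Z_{k+1})-\bar g(Z_k)\big]-\big[g(Z_{k-1})-\bar g(Z_k)\big].$$

Sum this identity over odd $k$. The first brackets are martingale differences. By reversibility, the second brackets are martingale differences in reversed time. Each bracket is bounded by $2\epsilon$, and each single step changes $g$ by at most $\epsilon$.

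Apply the maximal Azuma–Hoeffding inequality to all nine entries. Since $\angle(O_0^\top O_k)\le C\|O_k-O_0\|_F$, we obtain

$$\Pr\Big(\max_{k\le\ell}\angle(O_0^\top O_k)>x\Big)\le C\exp\big(-x^2/(C\ell\epsilon^2)\big).$$

Conditioning on $Y_0=i$ multiplies this bound by at most $n$. Integrating over $x$ bounds the conditional mean by $C\epsilon\sqrt{\ell\log n}$. Jensen's inequality in $\ell$ finishes the proof.

(c) We use McDiarmid's inequality [21]. If changing the $e$-th of several independent inputs changes a real function by at most $c_e$, then the function exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_ec_e^2)$.

Fix a path with $\ell$ jumps that uses edge $e$ exactly $m_e$ times. For each prefix of the path, the law of $\operatorname{Im}h$ over the noise is rotation invariant, so its mean is zero. Changing $N_e$ moves $\operatorname{Im}h$ by at most $m_e\epsilon$. Also $\angle(H)\le\pi|\operatorname{Im}h|$. McDiarmid's inequality and a union bound over prefixes and coordinates give

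$$\mathbb E_{\rm noise}\max_{t\le T}\angle(H_t)\le C\epsilon\Big(\log(2+\ell)\sum_em_e^2\Big)^{1/2}.$$

By the strong Markov property, each traversal of an edge is followed on average by at most $\nu$ further traversals of that edge. Hence

$$\mathbb E_i\sum_em_e^2\le J:=(1+2\nu)\Delta T.$$

Let $\sigma_i=\mathbb E_i\max_{t\le T}\angle(H_t)$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E_{\rm noise}\,\sigma_i\le C\epsilon\sqrt{J\log(2+\Delta T)}.$$

Changing $N_e$ changes $\sigma_i$ by at most $2\epsilon\,\mathbb E_im_e$, and $\sum_e(\mathbb E_im_e)^2\le J$. So $\sigma_i$ exceeds its mean by $2\epsilon\sqrt{J\log n}$ with probability at most $n^{-2}$. A union bound over $i$ completes the proof. ∎
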